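# The Latency Law of Piecewise Stationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time a bandit policy needs to react to a change is determined, with the false alarm constraint of quickest change detection replaced by a constraint on regret. Suppose a policy explores once in $h$ rounds when nothing changes, and a change dethrones the best arm while moving its reward distribution by $\epsilon$. The policy is shown to need order $\log(1+h\epsilon^2)/\epsilon^2$ rounds to react. A procedure that knows neither the pre- nor the post-change distributions attains this latency for all $\epsilon$ at once. The law is then used to find the minimax regret when the change-points are arbitrary and the new distributions are random, in terms of their concentration function. With $S$ segments, horizon $T$ and perturbations of dimension $\gamma<2$, the regret has order $S(T/S)^{(2-\gamma)/(4-\gamma)}$, below the worst-case $\sqrt{ST}$. For $\gamma\ge2$, which covers generic three-valued rewards, it is $O(S\log^3T)$. These regret bounds require no separation between change-points and no knowledge of $S$.

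## I. Introduction

Quickest change detection (QCD) asks how soon a change in a data stream can be announced when false alarms must be rare [1]. A piecewise stationary (PS) bandit contains such a problem. The reward distributions of $K$ arms change at unknown times, which cut a horizon $T$ into $S$ segments, and the agent must notice when its preferred arm is no longer the best.

Huang and Veeravalli [2], [3] posed a finite-horizon QCD problem for this application. They proved that a detector with small false alarm probability has latency $\Omega(\log T)$. They also showed that, for a change of fixed size, generalized likelihood ratio tests attain this order without knowing the distributions. With forced exploration and restarts, such tests give regret $O(\sqrt{KST\log T})$ if the changes are large and well separated [4], [5]; see [6] for other bandit models. Without these conditions, regret $\tilde O(\sqrt{KST})$ is attainable [7], and the Bayesian analysis in [8] gives the same rate.

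Two extreme kinds of change have been studied. If the best arm does not move, a policy that explores little must react slowly [9]. If all arms move by a detectable amount, forced exploration can be dropped [10], [11]. The authors of [5] suggest that reacting to changes is the bottleneck missing from their instance-dependent lower bound. To our knowledge, this cost has not been determined between the two extremes.

We determine it. A bandit policy, unlike a detector, can check a suspicion cheaply by trying the other arms. As a result, its latency is governed by its exploration rate and not by a false alarm probability. We prove a lower bound for every policy and give a procedure that matches it uniformly in the size of the change. This uniformity allows the latency to be averaged over random changes. We thereby obtain the minimax regret of randomly perturbed PS bandits, in the spirit of smoothed analysis [12]. Every exponent between $0$ and $1/2$ occurs, and two perturbed parameters per arm already make the regret per segment polylogarithmic.

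Several ingredients are borrowed. Our latency function has the same order as Shiryaev's stationary delay for a Brownian drift [13]. Letting a statistic sleep until credits restore it comes from data-efficient QCD [14], and sampling faster under suspicion from control charts [15]. We also use scale-dependent thresholds [16] and duels against an incumbent arm [17].

Section II sets up the model. Section III establishes the latency law, and Section IV derives the minimax regret from it. Section V closes with open questions, and the appendices contain the proofs of the theorems.

## II. Problem Formulation

There are $K\ge2$ arms and $T\ge4$ rounds. Unknown deterministic change-points $1=\nu_1<\dots<\nu_{S+1}=T+1$ define segments of lengths $L_k=\nu_{k+1}-\nu_k$. The rewards $X_{a,t}\in[0,1]$ are independent. In segment $k$, arm $a$ has distribution function $F_{a,k}$ and mean $\mu_{a,k}$. In round $t$ the agent pulls an arm $a_t$ and observes only its reward.

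Let $a_k^*$ be a best arm in segment $k$. Put $\Delta_{a,k}=\mu_{a_k^*,k}-\mu_{a,k}$ and $g_k=\min_{a\ne a_k^*}\Delta_{a,k}$. The regret is

$$R_T=\mathbb E\sum_{k=1}^S\ \sum_{t=\nu_k}^{\nu_{k+1}-1}\Delta_{a_t,k}.$$

Changes are measured in the Kolmogorov distance $\|F-G\|=\sup_y|F(y)-G(y)|$, which is at least the difference of the means. The letter $C$ denotes universal constants.

In [2], a detector is constrained by its false alarm probability. We constrain instead the regret of a policy when no change occurs, and ask how soon it can move to the new best arm after a change. The answer is given by the *latency function*

$$\lambda_h(x)=\int_0^h\frac{ds}{1+sx^2}=\frac{\log(1+hx^2)}{x^2},\qquad\lambda_h(0)=h.\tag{1}$$

It increases in $h$ and decreases in $x$. For $u\ge1$, the integral form gives

$$\frac h{1+hx^2}\le\lambda_h(x)\le h,\qquad\lambda_{uh}(x)\le u\lambda_h(x),\qquad\lambda_h(x)\le u^2\lambda_h(ux).\tag{2}$$

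## III. Latency with Unknown Pre- and Post-Change Distributions

We start with a lower bound, proved in Appendix A. It holds even for randomized policies that know both sets of distributions. Under $\mathbb P_\infty$ the arms have distributions $F_1,\dots,F_K$ throughout. Under $\mathbb P_\nu$ these become $F_1',\dots,F_K'$ at round $\nu$.

**Theorem 1 (Lower bound on the latency).** *Let $\mathcal A$ be a proper subset of the arms, and suppose that $I=\max_{a\notin\mathcal A}\mathrm{KL}(F_a'\Vert F_a)$ is finite. Consider a policy that pulls arms of $\mathcal A$ an expected $N$ times under $\mathbb P_\infty$. Let $0<h\le T/(N+1)$ and*

$$w=\big\lfloor\lambda_h(\sqrt I)/32\big\rfloor.$$

*Then, for at least half of the integers $\nu\in(T/4,3T/4]$,*

$$\mathbb P_\nu(\text{no arm of }\mathcal A\text{ is pulled in rounds }\nu,\dots,\nu+w-1)\ge1/2.$$

For $I=0$ this is the trade-off of [9]. For fixed $I>0$ and bounded $N$, it is the $\Omega(\log T)$ latency of [3].

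We now describe the *Triggered Challenge* (TC) procedure. Let $\beta=\lceil2\log(KT)\rceil$. The input is a *schedule* $h_1,h_2,\dots$ of powers of two, with $1\le h_1\le T$ and $h_{i+1}\in\{h_i,2h_i\}$.

Rounds $2s-1$ and $2s$ form *step* $s$. Alarms divide the steps into *epochs*. Each epoch has a *champion* arm $c$, which is arm 1 at the start. An epoch is divided into *blocks*, and its $i$th block has $\beta h_i$ steps. A maximal run of blocks of one epoch with the same $h_i$ is a *stage*.

Every arm $b\ne c$ has an account

$$W_b=1+(\text{number of triggers})+2\sqrt{\beta N_b}+(\text{sum of the scores of }b),\tag{3}$$

where $N_b$ is the number of duels of $b$. All terms are counted from the start of the current stage. The arm is *awake* if $W_b>0$ and *asleep* otherwise.

The first pull of every step is the champion, and its reward is the *monitor sample*. Let $\hat F_n$ be the empirical distribution function of the last $n$ monitor samples. For $i\ge3$, the *reference* $G_i$ is the empirical distribution function of the monitor samples of block $i-2$. The $s$th step of block $i$ has three parts.

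1. *Duel.* Select the next awake arm $b$ in cyclic order. Pull $c$ and then $b$. The *score* is the reward of $b$ minus the reward of $c$. If no arm is awake, pull $c$ twice.

2. *Trigger.* One trigger occurs if $h_i$ divides $s$, or if $i\ge3$ and some power of two $\ell<h_i$ dividing $s$ satisfies
$$\|\hat F_\ell-G_i\|>2r_\ell,\qquad r_\ell=\sqrt{\log(2h_i/\ell)/\ell}.\tag{4}$$

3. *Alarm.* If, for some $n$, the last $n$ scores of $b$ in this stage sum to more than $2\sqrt{\beta n}$, start a new epoch with champion $b$. This is a *replacement alarm*. Otherwise, if $i\ge3$ and $\|\hat F_n-G_i\|>3\sqrt{\beta/n}$ for some $n\le s$, start a new epoch with champion $c$. This is a *shift alarm*.

A false trigger costs only $O(K)$ regret, so the thresholds in (4) need not contain $\log T$. The alarm thresholds do contain it. However, an arm that has become better than the champion soon stays awake, and its evidence then accumulates quickly.

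To state the guarantee for a constant schedule $h_i=h$, put

$$v_k=\beta\min\{1/g_k,\sqrt{L_k}\},\qquad m_k=60\beta(h+K^2)/g_k^2.\tag{5}$$

Here $v_k$ measures the cost of learning within a segment, and $m_k$ plays the part of the pre-change window of [2]. For $k\ge2$, the *visible size* of the change at $\nu_k$ is

$$\epsilon_k=\|F_{a_{k-1}^*,k}-F_{a_{k-1}^*,k-1}\|\quad\text{if }L_{k-1}\ge m_{k-1},\qquad\epsilon_k=0\quad\text{otherwise}.$$

Let $d_k$ be the number of rounds of segment $k$ in which the champion is suboptimal. The next theorem is proved in Appendix B.

**Theorem 2 (TC procedure with a constant schedule).** *For every PS bandit and every $k\ge2$, the TC procedure with $h_i=h$ satisfies*

$$g_k\,\mathbb E[d_k]\le C\big(\lambda_h(\epsilon_k)+K^2v_k\big).\tag{6}$$

*Its regret satisfies*

$$R_T\le C\Big(\frac{KT}h+\sum_{k=2}^S\lambda_h(\epsilon_k)+K^2\sum_{k=1}^Sv_k\Big).\tag{7}$$

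By comparison, the delay guaranteed in [5] when each arm is explored once in $h$ rounds has order $h\log T$. The following corollary shows that Theorems 1 and 2 match.

**Corollary 1 (Latency law).** *Fix $K$, $g>0$ and $\alpha\in(0,1)$. There are $c_1,C_1>0$, depending only on these, such that the following holds for large $T$ and $C_1\log T\le R\le T^{1-\alpha}$. Consider Bernoulli arms with means in $[g,1-g]$ and with $g_1,g_2\ge g$. Let one change, at $\nu\in(T/4,3T/4]$, make the best arm suboptimal and move its mean by $\epsilon\ge0$.*

1. *Take any policy whose regret without the change is at most $R$. For at least half of the values of $\nu$, with probability at least $1/2$, it keeps pulling the old best arm for $c_1\lambda_{T/R}(\epsilon)$ rounds.*
2. *For one choice of $h$, the same for all these bandits, the TC procedure has regret at most $R$ without the change and satisfies $\mathbb E[d_2]\le C_1\lambda_{T/R}(\epsilon)$.*

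*Proof.* We have $\lambda_{T/R}(\epsilon)\ge\lambda_{T/R}(1)\ge\alpha\log T$. This absorbs the rounding in Theorem 1 and the term $K^2v_2$ in (6).

For part 1, let $\mathcal A$ contain all arms except the old best one. Then $N\le R/g$ and $I\le2\epsilon^2/g$, so the claim follows from Theorem 1 and (2).

For part 2, take the least power of two $h$ with $CKT/h\le R/2$, where $C$ is the constant in (7). For large $C_1$ and $T$, we have $h\le T$, $CK^2v_1\le R/2$ and $m_1\le\nu-1$. The claim follows from Theorem 2 and (2). ∎

## IV. Regret with Arbitrary Change-Points

The worst-case rate $\sqrt{KST}$ comes from nearly tied arms, and from changes that leave the best arm almost exactly where it was. We now let each change contain some randomness, and find how the regret depends on the amount.

The change-points remain arbitrary. The distributions $F_{a,k}$ are drawn at random before play begins, and the rewards are independent given them. Let $\varphi$ be the distribution function of a probability measure on $[0,1]$, and let $M\ge4$. The bandit is *$(\varphi,M)$-diffuse* if, for all arms $a$, distribution functions $G$ and $x\ge0$,

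$$\mathbb P\big(\|F_{a,k}-G\|\le x\ \big|\ \text{distributions of segments }1,\dots,k-1\big)\le\varphi(x),\quad k\ge2,\tag{8}$$

$$\mathbb P(g_k\le x)\le Mx,\quad k\ge1.\tag{9}$$

Condition (8) bounds the concentration function of each new distribution, and (9) makes near ties rare. The law of the draws is otherwise arbitrary and unknown. It may vary with $k$, depend on earlier draws, and couple the arms.

Define the average latency and the best cost of a segment of length $n$ by

$$\Phi(h)=\int_{[0,1]}\lambda_h(x)\,d\varphi(x),\qquad\Gamma(n)=\inf_{h>0}\Big\{\frac{Kn}h+\Phi(h)\Big\}.\tag{10}$$

The function $h^2\Phi'(h)=\int h^2(1+hx^2)^{-1}d\varphi(x)$ increases from $0$ to $\infty$. Hence, for $n>0$, the infimum is attained at a unique point $H(n)$, which increases with $n$.

We let the schedule follow $H$ as the epoch ages. Put $h_1=h_2=1$ and $t_i=\beta(h_1+\dots+h_i)$. For $i\ge2$, put

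$$h_{i+1}=2h_i\ \text{ if }2h_i\le H(t_i),\qquad h_{i+1}=h_i\ \text{ otherwise}.\tag{11}$$

This schedule does not use $S$. Appendices C and D prove the next two theorems.

**Theorem 3 (TC procedure in diffuse bandits).** *Suppose $\varphi(\eta)\le1/2$ for some $\eta>0$, and let $\Lambda=MK^2\beta^3+\beta/\eta^2$. In every $(\varphi,M)$-diffuse bandit, the TC procedure with schedule (11) satisfies*

$$R_T\le C\sum_{k=1}^S\big(\Gamma(L_k)+\Lambda\big)\le CS\big(\Gamma(T/S)+\Lambda\big).$$

Let $R^*$ be the minimax regret over $(\varphi,M)$-diffuse bandits with at most $S$ segments, where the policy may know $S$.

**Theorem 4 (Lower bound on the regret).** *Let $\kappa$ be a positive integer. Suppose $\varphi(2x)\le2^\kappa\varphi(x)$ for all $x$, and $\varphi(1/(192\kappa))=1$. There is $c_\kappa>0$, depending only on $\kappa$, such that for $S\ge2$ and $T\ge4S$,*

$$R^*\ge c_\kappa S\,\Gamma(T/S)-KS.$$

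Under the hypotheses of both theorems, $R^*$ therefore equals $S\,\Gamma(T/S)$ up to factors depending only on $\kappa$, once $\Gamma(T/S)$ exceeds a constant multiple of $\Lambda$. No logarithmic factor is lost.

**Corollary 2 (Dimension of the perturbation).** *Let $\varphi(x)=\min\{1,(x/\rho)^\gamma\}$ with $0<\rho\le1/384$.*

1. *Let $0<\gamma<2$ and $T/S\ge(KM\beta/\rho)^{C_\gamma}$, for a suitable $C_\gamma$. Then, up to factors depending only on $\gamma$,*
$$R^*\asymp S\Big(\frac{KT}S\Big)^{\frac{2-\gamma}{4-\gamma}}\rho^{-\frac{2\gamma}{4-\gamma}}.$$
2. *If $\gamma\ge2$, then $R^*\le CS(MK^2\beta^3+\beta^2/\rho^2)$ for all $S$ and $T$.*

*The TC procedure attains both bounds without knowing $S$.*

*Proof.* We have $\Phi'(h)=\gamma\int_0^1y^{\gamma-1}(1+h\rho^2y^2)^{-1}dy$. For $\gamma<2$, this gives $\Phi(h)\asymp h\min\{1,(h\rho^2)^{-\gamma/2}\}$. When $Kn\ge\rho^{-4}$, the two terms in (10) balance at $h\asymp(Kn\rho^\gamma)^{2/(4-\gamma)}$. Part 1 follows from Theorems 3 and 4 with $\eta=2^{-1/\gamma}\rho$ and $\kappa=2$.

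For part 2 it suffices to treat $\gamma=2$, since the class shrinks as $\gamma$ grows. Then $\Phi'(h)=\log(1+h\rho^2)/(h\rho^2)$, and so $\Gamma(T)\le1+\Phi(KT)\le C\beta^2/\rho^2$. ∎

As an illustration, suppose that in each segment an adversary picks the parameters of the arms, and independent noise of bounded density perturbs them. Redrawing all arms from a prior, as in [18], is a special case.

- For Bernoulli rewards, a Kolmogorov ball confines one parameter, so $\gamma=1$. The regret has order $S^{2/3}T^{1/3}$ at most. Appendix D shows that the lower bound for $\gamma=1$ already holds for Bernoulli rewards.
- For rewards with three possible values, a Kolmogorov ball confines two parameters, so $\gamma=2$. The regret is $O(S\log^3T)$.

The detectors in [2] look only for a change of mean, since regret depends only on the means. These examples show that watching the whole distribution can reduce the regret from polynomial to polylogarithmic.

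## V. Conclusions

We found the latency of a bandit policy as a function of its exploration rate and the size of the change, and attained it without knowledge of the distributions. Averaging this latency gave the minimax regret of diffuse PS bandits with arbitrary change-points.

The results assume bounded rewards and change-points fixed in advance, and the procedure uses the horizon through $\beta$. The bounds match up to constants, except in part 2 of Corollary 2, where the power of the logarithm may not be optimal. Sharp constants and unbounded sub-Gaussian rewards remain open.

## Appendix A: Proof of Theorem 1

We may assume $w\ge1$. Since $w\le h/32\le T/32$, every window considered lies within the horizon. Let $\mathcal E_\nu$ be the event that an arm of $\mathcal A$ is pulled in rounds $\nu,\dots,\nu+w-1$.

Each pull lies in at most $w$ windows, so $\sum_\nu\mathbb P_\infty(\mathcal E_\nu)\le wN\le wT/h$. There are at least $T/4$ values of $\nu$. At least half of them therefore satisfy $x:=\mathbb P_\infty(\mathcal E_\nu)\le8w/h$. Fix such a $\nu$ and put $z=hI$. Then

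$$xe^{2wI}\overset{(a)}\le\frac14\,\frac{\log(1+z)}z\,(1+z)^{1/16}\overset{(b)}\le\frac14,\tag{12}$$

where (a) uses the definition of $w$, and (b) uses $\log(1+z)\le z/\sqrt{1+z}$. The ratio is read as $1$ when $z=0$.

Stop the experiment at the end of the window, or as soon as the policy selects an arm of $\mathcal A$ within the window, before that reward is revealed. The stopped experiment determines $\mathcal E_\nu$. It contains at most $w$ post-change rewards, all from arms outside $\mathcal A$. By the chain rule, the divergence of its law under $\mathbb P_\nu$ from its law under $\mathbb P_\infty$ is at most $wI$. The data processing inequality gives

$$\mathbb P_\nu(\mathcal E_\nu)\log(1/x)-\log2\le wI.$$

By (12), $\log(1/x)\ge2(wI+\log2)$. Hence $\mathbb P_\nu(\mathcal E_\nu)\le1/2$. ∎

## Appendix B: Proof of Theorem 2

We first prove four lemmas that hold for every schedule. They reduce the regret to the number of triggers and the time the best arm spends asleep, and then bound these two quantities. The reward distributions are fixed throughout this appendix.

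Assign step $s$ to the segment containing round $2s$. For $k\ge2$, the first step assigned to segment $k$, if there is one, is *exceptional*. All other steps are *regular*, and both of their rounds lie in their segment. When one segment is under discussion, "regular" refers to the regular steps of that segment.

The epoch and the stage containing the exceptional step are *inherited* by the segment. An epoch or stage that begins at a regular step is *native* to the segment.

Every block that is begun has $h_i\le T$. An epoch therefore has at most $J$ stages, where $J=1$ for a constant schedule and $J=\beta\ge\log_2(2T)$ otherwise. Only awake arms duel and scores are at least $-1$, so

$$W_b>-1\quad\text{at all times}.\tag{13}$$

In particular, one trigger wakes a sleeping arm.

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [19]: the empirical distribution function $\hat F$ of $n$ independent samples from $F$ satisfies $\mathbb P(\|\hat F-F\|>x)\le2e^{-2nx^2}$. Let $\mathcal G$ be the event on which both of the following hold.

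- For every arm $a$ and every run of $n$ consecutive regular steps $s$ of a segment $k$, the empirical distribution function of the rewards $X_{a,2s-1}$ is within $\sqrt{\beta/n}$ of $F_{a,k}$.
- For every arm and every $n$ consecutive duels of that arm, the sum of the scores is within $2\sqrt{\beta n}$ of the sum of their conditional means.

These are at most $KT^2/2$ conditions. Each fails with probability at most $2e^{-2\beta}$, by the DKW or the Azuma–Hoeffding inequality. Hence $\mathbb P(\mathcal G^c)\le(KT)^{-2}$, and $\mathcal G^c$ adds at most $1$ to $R_T$ and to $\mathbb E[d_k]$.

**Lemma 1.** *On $\mathcal G$, the following hold in every segment $k$.*

*(a) If a block with reference $G$ passes $n\ge1$ regular steps without an alarm, then $\|F_{c,k}-G\|\le4\sqrt{\beta/n}$. No shift alarm occurs while the current block and the block supplying its reference contain only regular steps.*

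*(b) Every alarm of a native epoch within the segment replaces the champion by a strictly better arm. Hence the segment meets at most $K+1$ epochs.*

*(c) Consider a stage with $D=\Delta_{c,k}>0$. The arm $a_k^*$ can have at most $16\beta/D^2$ regular duels in it without an alarm. It is awake at the start of at most $18K\beta/D^2$ regular steps of the stage. If the stage is native, it is awake at the start of all of them.*

*Proof.* (a) The first claim follows from $\|\hat F_n-G\|\le3\sqrt{\beta/n}$ and the triangle inequality. For the second, consider a window of $n\le\beta h_i$ steps. The reference uses $\beta h_{i-2}\ge n/4$ samples, so it is within $2\sqrt{\beta/n}$ of $F_{c,k}$. Thus $\|\hat F_n-G_i\|\le3\sqrt{\beta/n}$.

(b) Shift alarms are excluded by (a). If $\mu_{b,k}\le\mu_{c,k}$, any $n$ consecutive regular scores of $b$ sum to at most $2\sqrt{\beta n}$, so $b$ cannot replace $c$. There are thus at most $K$ native epochs.

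(c) After $n$ regular duels without an alarm, $nD-2\sqrt{\beta n}\le2\sqrt{\beta n}$, so $n\le16\beta/D^2$. An awake arm stays awake until it duels, and it duels within $K$ steps. The number of awake steps is therefore at most $K(16\beta/D^2+2)$. In a native stage, the $n$ scores of $a_k^*$ sum to at least $-2\sqrt{\beta n}$, so its account is at least $1$. ∎

Let $Y_k$ be $\Delta_{c,k}$ times the number of regular steps of the inherited stage that begin with $a_k^*$ asleep. Put $Y_k=0$ if there is no inherited stage or if its champion is optimal. Let $Q$ be the total number of triggers and $B$ the total number of blocks begun.

When $D\ge g_k$, we have $\min\{18K\beta/D,DL_k\}\le18Kv_k$. By parts (b) and (c) of Lemma 1, it follows that on $\mathcal G$

$$\sum_{\text{regular steps of segment }k}\Delta_{c,k}\le Y_k+CJK^2v_k.\tag{14}$$

**Lemma 2.** *On $\mathcal G$, the sum of the gaps of all pulled arms is at most*

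$$C\Big(\sum_kY_k+KQ+JK^2\sum_kv_k\Big).$$

*Proof.* Rounds outside regular steps cost at most $2S$ in total, and (14) bounds the cost of the champions. It remains to treat the challengers.

Fix a stage and an arm $b\ne c$. In this stage, let $b$ have $n_k$ regular duels in segment $k$ and $e$ exceptional duels, and let $Q'$ be the number of triggers. The sums below run over the segments that meet the stage, of which there are at least $e$. By (3), (13) and the definition of $\mathcal G$,

$$\sum_kn_k(\Delta_{b,k}-\Delta_{c,k})\le2+Q'+e+4\sqrt{\beta e}+\sum_k4\sqrt{\beta n_k}.$$

Moreover,

$$4\sqrt{\beta n_k}\overset{(a)}\le\tfrac12n_kg_k+8v_k\overset{(b)}\le\tfrac12n_k(\Delta_{b,k}+\Delta_{c,k})+8v_k.$$

Step (a) is the arithmetic–geometric mean inequality if $v_k=\beta/g_k$, and follows from $n_k\le L_k$ otherwise. Step (b) holds because $b\ne c$. Rearranging and using $v_k\ge\beta$, we get

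$$\sum_kn_k\Delta_{b,k}\le3\sum_kn_k\Delta_{c,k}+2Q'+C\sum_kv_k.$$

Now sum over arms and stages. Each step contains at most one duel, and each segment meets at most $(K+1)J$ stages. The claim follows from (14). ∎

**Lemma 3.** $\mathbb E[Q\mathbf 1_{\mathcal G}]\le C\beta\big(S+\mathbb E[B\mathbf 1_{\mathcal G}]\big)$.

*Proof.* Each block has at most $\beta$ triggers at multiples of $h_i$. Each exceptional step lies in at most $\beta$ of the windows tested in (4), one for each $\ell$. Every other window consists of regular steps of a single segment $k$. Call it *noisy* if $\|\hat F_\ell-F_{c,k}\|>r_\ell$.

Given the past at the start of a block, the DKW inequality shows that a window is noisy with probability at most

$$2e^{-2\ell r_\ell^2}=\frac{\ell^2}{2h_i^2}\le\frac18.\tag{15}$$

The block has $\beta h_i/\ell$ windows of length $\ell$. Summing over powers of two $\ell<h_i$, it has at most $\beta$ noisy windows in expectation. The expected total is at most $\beta\,\mathbb E[B]\le\beta(\mathbb E[B\mathbf 1_{\mathcal G}]+1)$.

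Finally, fix a block and a segment $k$, and put $\delta=\|F_{c,k}-G_i\|$. A regular window that is not noisy can trigger only if $\delta>r_\ell$, which forces $\ell>1/\delta^2$. Such triggers are more than $1/\delta^2$ steps apart. By Lemma 1(a), on $\mathcal G$ the block has at most $16\beta/\delta^2+1$ regular steps in the segment. So there are at most $16\beta+1$ such triggers. At most $B+S$ pairs of a block and a segment meet. ∎

**Lemma 4.** *Condition on the history before the exceptional step of segment $k$. Suppose this step lies in block $i$ of an epoch with champion $c$, and put $h=h_i$. Then $\mathbb E[Y_k]\le3h$. If $i\ge3$, then also*

$$\mathbb E[Y_k\mathbf 1_{\mathcal G}]\le C\big(\lambda_h(\delta_i)+\lambda_h(\delta_{i+1})\big),\qquad\delta_j=\|F_{c,k}-G_j\|.$$

Note that $G_i$ and $G_{i+1}$ come from blocks $i-2$ and $i-1$, so they are determined by this history.

*Proof.* Assume $D=\Delta_{c,k}>0$. Split the steps counted in $Y_k$ into *naps*. A nap ends at the next trigger, or when the stage or the segment ends. It has at most $h$ steps and lies in one block, because the last step of a complete block has a trigger.

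*Number of naps.* Let $\Sigma_n$ be the sum of the first $n$ regular scores of $a_k^*$ in the stage, and put $Z=\max_{n\ge0}(-\Sigma_n)$. The scores lie in $[-1,1]$ and have mean $D$. By Hoeffding's lemma, $e^{-2D\Sigma_n}$ is a supermartingale. Ville's inequality gives $\mathbb P(Z\ge x)\le e^{-2Dx}$, so $\mathbb E[Z]\le1/(2D)$.

By (13), the account exceeds $-1$ before the first regular step. When the $j$th nap begins, at least $j-1$ triggers have occurred since then. Hence $0\ge W_{a_k^*}>-1+(j-1)-Z$. The number $V$ of naps is therefore at most $Z+2$, and

$$D\,\mathbb E[V]\le3.\tag{16}$$

This proves the first claim.

*Length of a nap.* Consider a nap in a block whose reference is at distance $\delta$ from $F_{c,k}$. Let $\ell^*$ be the least power of two $\ell<h$ with $3r_\ell<\delta$, and let $\ell^*=h$ if there is none. Each tested window of length $\ell^*$ that begins during the nap ends in a trigger with conditional probability at least $7/8$. This follows from (15) if $\ell^*<h$, and is automatic if $\ell^*=h$. Given the past at its start, the nap thus has expected length at most $3\ell^*$.

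We claim that $\ell^*\le18\lambda_h(\delta)$. This is clear if $\ell^*=1$, since $\lambda_h(\delta)\ge\log2$. Otherwise $\ell=\ell^*/2$ satisfies $\ell\delta^2\le9\log(2h/\ell)$, and there are two cases.

- If $\ell\delta^2\le2$, then $\lambda_h(\delta)\ge\lambda_\ell(\delta)\ge\ell/3$.
- If $\ell\delta^2>2$, then $2h/\ell<h\delta^2$, so $\ell\le9\lambda_h(\delta)$.

*Conclusion.* If $\delta_{i+1}\le4/\sqrt h$, then $h\le17\lambda_h(\delta_{i+1})$ by (2), and the first claim suffices. Otherwise, Lemma 1(a) shows that on $\mathcal G$ the stage cannot continue past block $i+1$ within the segment. All naps then lie in blocks $i$ and $i+1$.

Whether the $j$th nap occurs, and in which block, is known at its start. The expected total length of the naps in these two blocks is therefore at most $54\max\{\lambda_h(\delta_i),\lambda_h(\delta_{i+1})\}\,\mathbb E[V]$. Multiply by $D$ and use (16). ∎

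We now prove Theorem 2, for which $J=1$. On $\mathcal G$, Lemma 1(b) gives $B\le T/(\beta h)+(K+1)S$. Lemma 3 then yields

$$K\,\mathbb E[Q\mathbf 1_{\mathcal G}]\le C(KT/h+K^2\beta S).$$

By (14) and Lemma 2, both (6) and (7) will follow from

$$\mathbb E[Y_k\mathbf 1_{\mathcal G}]\le C\lambda_h(\epsilon_k).\tag{17}$$

If $\epsilon_k\le2/\sqrt h$, then $h\le5\lambda_h(\epsilon_k)$, and (17) follows from the first claim of Lemma 4. Assume now that $\epsilon_k>2/\sqrt h$, so that $L_{k-1}\ge m_{k-1}$. Put $g=g_{k-1}$ and $n_0=(h+K)\lceil17\beta/g^2\rceil$. We examine segment $k-1$ on $\mathcal G$.

*Case 1: its inherited epoch passes $n_0$ regular steps without an alarm.* Every challenger duels at least once in any $h+K$ consecutive steps. Each has therefore had more than $16\beta/g^2$ regular duels, and by Lemma 1(c) the champion is $a_{k-1}^*$.

From then on, the $n$ regular scores of each challenger have a negative total, since $2\sqrt{\beta n}<ng$. A window of regular scores cannot raise a replacement alarm. Nor can a window that also contains earlier scores, because those scores did not raise one on their own. Shift alarms are excluded by Lemma 1(a), as $n_0\ge3\beta h$. So no further alarm occurs in the segment.

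*Case 2: its inherited epoch ends within $n_0$ regular steps, or there is none.* By parts (b) and (c) of Lemma 1, at most $K-1$ native epochs with suboptimal champions follow. Each has at most $18K\beta/g^2$ steps. They are followed by an epoch with champion $a_{k-1}^*$, which raises no alarm in the segment.

By (5), segment $k-1$ has at least $1+n_0+18K^2\beta/g^2+3\beta h$ steps. In both cases, its last $3\beta h$ steps are regular, raise no alarm, and have champion $a_{k-1}^*$.

In the notation of Lemma 4, it follows that $i\ge3$, that $c=a_{k-1}^*$, and that $G_i$ and $G_{i+1}$ are within $1/\sqrt h$ of $F_{c,k-1}$. These properties define an event that contains $\mathcal G$ and is determined by the history before the exceptional step of segment $k$. On this event $\delta_i,\delta_{i+1}\ge\epsilon_k/2$. Lemma 4 and (2) now give (17). ∎

## Appendix C: Proof of Theorem 3

We apply Lemmas 1–4 conditionally on the distributions, with $J=\beta$. There are three terms to bound in Lemma 2.

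The function $\Gamma$ is an infimum of increasing affine functions, and $\Gamma(0)=0$. It is therefore nondecreasing, concave and subadditive. Also $\Gamma(n)\le2\sqrt{Kn}$, because $\Phi(h)\le h$.

*Learning cost.* By (9),

$$\mathbb E[v_k]\le\beta\Big(1+\int_1^{\sqrt T}\frac My\,dy\Big)\le CM\beta^2.$$

Hence $JK^2\,\mathbb E[v_k]\le C\Lambda$.

*Triggers.* Consider a completed block $i\ge2$ with $h_{i+1}=h_i$. Then

$$K\beta=\frac{K(t_i-t_{i-1})}{h_i}\overset{(a)}\le\frac{2K(t_i-t_{i-1})}{H(t_i)}\overset{(b)}\le2\big(\Gamma(t_i)-\Gamma(t_{i-1})\big).$$

Step (a) uses (11). Step (b) follows by trying $h=H(t_i)$ in the definition of $\Gamma(t_{i-1})$. An epoch has at most $J+2$ other blocks. So an epoch of $n$ steps contributes at most $2\Gamma(n)+CK\beta^2$ to $K\beta B$.

By subadditivity, we may cut the epochs at the segment boundaries before summing $\Gamma(n)$. In segment $k$, the first and last pieces contribute at most $2\Gamma(L_k)$ to that sum. On $\mathcal G$ there are at most $K$ other pieces, each a native epoch with a suboptimal champion. By Lemma 1(c), each has length $n\le\min\{18JK\beta/g_k^2,L_k\}$, so $\Gamma(n)\le CKv_k$. Lemma 3 now gives

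$$K\,\mathbb E[Q\mathbf 1_{\mathcal G}]\le C\sum_k\big(\Gamma(L_k)+\Lambda\big).$$

*Sleep.* Let $A_k$ be the number of steps completed since the last alarm (or since the start) just before round $\nu_k$. Thus $A_1=0$. Suppose that segment $k$ has an exceptional step, lying in block $i$ of its epoch. Let $\mathcal F_k$ be generated by the history before that step and by the distributions of earlier segments. This history involves only rounds before $\nu_k$, so (8) also holds given $\mathcal F_k$.

Put $n_\eta=\lceil16\beta/\eta^2\rceil$. Let $\mathcal E_k\in\mathcal F_k$ be the event that segment $k$ has more than $2n_\eta$ steps and $\beta h_i\ge n_\eta$. Let $\mathcal E_k$ be empty if the segment has no exceptional step.

Outside $\mathcal E_k$ we have $\mathbb E[Y_k\mid\mathcal F_k]\le3n_\eta$, either trivially or by the first claim of Lemma 4.

On $\mathcal E_k$ we have $h_i>1$, so $i\ge3$, and (11) gives $h_i\le H(A_k)$. The champion and the references $G_i,G_{i+1}$ are $\mathcal F_k$-measurable. By (8), the conditional distribution functions of $\delta_i$ and $\delta_{i+1}$ are at most $\varphi$. This holds even if the references mix samples from many earlier segments. Since $\lambda_h$ is decreasing, Lemma 4 gives

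$$\mathbb E[Y_k\mathbf 1_{\mathcal G}\mid\mathcal F_k]\le C\Phi(h_i)\le C\Gamma(A_k)\quad\text{on }\mathcal E_k.\tag{18}$$

It remains to sum (18). On $\mathcal E_k$, if no alarm occurs in segment $k$, then one of the blocks $i$ and $i+1$ passes $n_\eta$ regular steps. We can choose which one from $\mathcal F_k$. By Lemma 1(a), on $\mathcal G$ its reference is then within $\eta$ of $F_{c,k}$. By (8), this has conditional probability at most $1/2$.

We have $A_{k+1}\le L_k$ if segment $k$ contains an alarm, and $A_{k+1}\le A_k+L_k$ always. Subadditivity therefore gives

$$\mathbb E\,\Gamma(A_{k+1})\le\Gamma(L_k)+\mathbb E\,\Gamma(A_k)-\tfrac12\mathbb E[\Gamma(A_k)\mathbf 1_{\mathcal E_k}]+\Gamma(T)\,\mathbb P(\mathcal G^c).$$

The last term is at most $1$. Summing over $k$, we obtain

$$\sum_k\mathbb E[\Gamma(A_k)\mathbf 1_{\mathcal E_k}]\le2\sum_k\big(\Gamma(L_k)+1\big).$$

Hence $\sum_k\mathbb E[Y_k\mathbf 1_{\mathcal G}]\le C\sum_k(\Gamma(L_k)+\Lambda)$. Lemma 2 now proves the first inequality of the theorem. The second follows from the concavity of $\Gamma$. ∎

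## Appendix D: Proof of Theorem 4

We construct a random distribution whose concentration function is comparable to $\varphi$, and then apply Theorem 1 in independent periods. Here $c_\kappa$ and $C_\kappa$ are positive constants that depend only on $\kappa$ and may change from line to line.

*A random point.* Put $q=2\kappa$ and $x_i=4^{-i}/(24q)$. For $i\ge0$, let $p_i$ be the largest integer power of two not exceeding $\varphi(x_{i+1})$. The hypotheses give $p_0=1$ and $p_{i-1}/p_i\in\{1,2,4,\dots,2^q\}$.

Let the digits $\omega_i$ be independent, with $\omega_i$ uniform on a fixed subset of $\{0,1\}^q$ of size $p_{i-1}/p_i$. Put

$$U=\sum_{i\ge1}4^{-i}\omega_i\in[0,1/3]^q.$$

Each possible string of the first $i$ digits has probability $p_i$. Two points whose first $i$ digits agree are within $4^{-i}/3$ in the maximum norm. Two points whose first $i$ digits do not all agree are at least $2\cdot4^{-i}/3$ apart.

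*A random distribution.* For $\theta\in[0,1]$, let $P_{\theta,U}$ put mass $(1-\theta)/2$ at $0$ and mass $\theta/2$ at $1$. Let it put masses $(1\pm U_l)/(4q)$, for $l=1,\dots,q$, at $2q$ fixed distinct points of $(0,1)$. Comparing atoms, and bounding the divergence by the $\chi^2$ distance, we get

$$\|P_{\theta,U}-P_{\theta',U'}\|\ge\frac{\|U-U'\|_\infty}{8q},\qquad\mathrm{KL}(P_{\theta,U'}\Vert P_{\theta,U})\le\|U-U'\|_\infty^2.$$

Consider a Kolmogorov ball of radius $x\in[x_{i+1},x_i)$, with $i\ge1$. By the first inequality, it determines the first $i$ digits of $U$, whatever $\theta$ is. Its probability is thus at most $p_i\le\varphi(x)$. Radii $x\ge x_1$ are trivial, and $x=0$ follows by right continuity. Hence a fresh draw of $U$ satisfies (8).

Let $U'$ be an independent copy of $U$, and put $I=\mathrm{KL}(P_{\theta,U'}\Vert P_{\theta,U})$, which does not depend on $\theta$. If $i\ge1$ and $4^{-i}/3\le x<4^{1-i}/3$, then $x\le128q\,x_{i+1}$. The doubling condition gives $\varphi(x)\le C_\kappa p_i$. Since $\sqrt I\le1/3$ always, it follows that

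$$\mathbb P(\sqrt I\le x\mid U)\ge c_\kappa\varphi(x)\quad\text{for all }x\ge0.\tag{19}$$

As $\lambda_h$ is nonnegative and decreasing, this implies $\mathbb E[\lambda_h(\sqrt I)\mid U]\ge c_\kappa\Phi(h)$.

*The environment.* Let $L=\lceil T/S\rceil$. Use $\lfloor S/2\rfloor$ independent periods of $L$ rounds each, with no change after the last period.

Each period starts with a fresh $U$. Arm 1 has distribution $P_{1/2,U}$, and all other arms have $P_{0,U}$. With probability $1/2$, nothing else happens in the period. Otherwise a change occurs at a uniformly random position in $(L/4,3L/4]$. It replaces $U$ by a fresh $U'$ in all arms, and raises $\theta$ to $1$ for a uniformly random arm $j\ge2$.

Every segment has $g_k=1/4$. Given the change-points, this bandit is therefore $(\varphi,M)$-diffuse with at most $S$ segments. So a lower bound on the average regret of every policy is a lower bound on $R^*$.

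*Regret in one period.* Let $h$ solve $KL/h=\Phi(h)$, so that $\Gamma(L)\le2\Phi(h)$. If $h>L$, then $\Gamma(L)\le2K$, and the theorem is trivial for $c_\kappa\le1/2$. Assume $h\le L$.

Earlier periods are independent of the current one, so they act only as internal randomization of the policy. Fix $U$, and let $N_j$ be the expected number of pulls of arm $j$ in the period when no change occurs.

If $\sum_{j\ge2}N_j\ge(K-1)L/h$, the expected regret of the period given $U$ is at least $KL/(16h)=\Phi(h)/16$.

Otherwise at least half of the arms $j\ge2$ have $N_j\le2L/h$, and hence $L/(N_j+1)\ge h/3$. For each such $j$ and each $U'$, apply Theorem 1 with horizon $L$ and $\mathcal A=\{j\}$. After the change, every arm other than $j$ has gap at least $1/4$. The expected regret of the period given $U$ is therefore at least

$$\frac1{64}\,\mathbb E\Big[\big\lfloor\lambda_{h/3}(\sqrt I)/32\big\rfloor\ \Big|\ U\Big]\ge c_\kappa\Phi(h)-1,$$

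by (2) and (19). In both cases the period costs at least $c_\kappa\Gamma(L)-1$. There are between $S/3$ and $S/2$ periods, and $\Gamma(L)\ge\Gamma(T/S)$. This proves the theorem. ∎

For $\varphi(x)=\min\{1,x/\rho\}$ with $\rho\le1/384$, Bernoulli rewards suffice. Let $U$ be uniform on $[0,2\rho]$, and let $P_{\theta,U}$ be Bernoulli with mean $1/8+\theta/2+U$. Then (8) holds and $g_k=1/4$. The divergence of each arm other than $j$ is at most $I:=10(U-U')^2$, and (19) holds for this $I$ with constant $1/8$. The rest of the proof is unchanged.
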